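# Power rates and relative errors of the alternating directions method in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual of the alternating directions method (ADM) with constant parameters is $o(k^{-1/2})$ on a solvable monotone variational inequality, and in Hilbert space it can stay above $k^{-\alpha}$ for any given $\alpha>1/2$. We study the corresponding exponent for a fixed finite-dimensional problem. Let $d\ge2$ be the number of linear constraints plus the ranks of the proximal matrices, let $p=\lfloor d/2\rfloor$, and put
$$a_p=\min_{\tau\ge1}\frac{2+\tau^p}{2+2\tau^{p-1}}=\frac12+\frac{\ln d+O(1)}{d}.$$
For every $\alpha<a_p$, the residual divided by the initial distance is at most $k^{-\alpha}$ at some $k$ in every sufficiently late range $[N,N^\Lambda]$, where $\Lambda$ depends only on $d$ and $\alpha$. For odd $d\ge9$ the exponent is exact: for each $\alpha\in(a_p,1)$ there is a problem whose residual has order $k^{-\alpha}$. A gain valid at all large $k$ is impossible. The same analysis shows that non-increasing relative tolerances $\delta_k$ in the sub-problems guarantee convergence of the iterates of the proximal ADM, with constant positive definite parameters and no correction step, if and only if $\delta_k=O(k^{-1/2})$. The positive results hold for all averaged maps of $\mathcal R^d$ that have a fixed point.

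**Key words.** variational inequality – alternating directions method – proximal point algorithm – convergence rate – inexact method

## 1. Introduction

Let $\mathcal X\subset\mathcal R^n$ and $\mathcal Y\subset\mathcal R^m$ be nonempty closed convex sets, let $f:\mathcal X\to\mathcal R^n$ and $g:\mathcal Y\to\mathcal R^m$ be monotone, and let $A\in\mathcal R^{l\times n}$, $B\in\mathcal R^{l\times m}$, $b\in\mathcal R^l$. The structured variational inequality (VI) studied here asks for $z^*\in\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal R^l$ with
$$(z-z^*)^TQ(z^*)\ge0,\quad\forall z\in\mathcal Z,\qquad z=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(z)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.\tag{1.1}$$
Fix symmetric matrices $H\succ0$, $R\succeq0$ and $S\succeq0$. One iteration of the proximal ADM computes $x^{k+1}\in\mathcal X$, $y^{k+1}\in\mathcal Y$ and $\lambda^{k+1}$ so that, for all $x'\in\mathcal X$ and $y'\in\mathcal Y$,
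$$(x'-x^{k+1})^T\{f(x^{k+1})-A^T[\lambda^k-H(Ax^{k+1}+By^k-b)]+R(x^{k+1}-x^k)\}\ge0,\tag{1.2}$$
$$(y'-y^{k+1})^T\{g(y^{k+1})-B^T[\lambda^k-H(Ax^{k+1}+By^{k+1}-b)]+S(y^{k+1}-y^k)\}\ge0,\tag{1.3}$$
$$\lambda^{k+1}=\lambda^k-H(Ax^{k+1}+By^{k+1}-b).\tag{1.4}$$
The case $R=S=0$ is the classical method of Gabay and Mercier [10]. Eckstein [7] introduced proximal terms. He, Liao, Han and Yang [13] gave the matrix form and proved convergence with variable parameters and summable errors. We keep the parameters constant and measure progress by
$$v_k=\Big(\|x^{k+2}-x^{k+1}\|_R^2+\|y^{k+1}-y^k\|_S^2+\|Ax^{k+2}+By^{k+1}-b\|_H^2\Big)^{1/2}.\tag{1.5}$$
Up to a shift of indices in its terms, $v_k^2$ is the decrement in the main inequality of [13, Theorem 1]. That inequality makes $\{v_k\}$ square summable.

The bound $O(k^{-1/2})$ for the residual goes back to Brézis and Lions [2] for the proximal point algorithm, and He and Yuan [14] proved it for the ADM. Davis and Yin [6] obtained $o(k^{-1/2})$. For each $\alpha>1/2$ they also gave a Douglas–Rachford iteration in an infinite-dimensional space whose residual stays above a multiple of $k^{-\alpha}$. Gu and Yang [11] found the exact worst case of the proximal point algorithm after a prescribed number of steps. Their example is planar, but it changes with that number, as do the recent ADM examples of Chen et al. [3]. These results do not say how slowly the method can converge on one fixed problem of the form (1.1).

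For gradient flows and proximal minimization of a convex function, finite dimension is known to matter. The trajectories have finite length [5,16], and Siegel and Wojtowytsch [20] showed that the possible decay of the objective along a gradient flow is more restricted than in Hilbert space. The argument for finite length uses the fact that a trajectory approaches each of its later points monotonically. This fails for the ADM, whose iterates can circle around a solution.

We show that circling is the only cause of very slow convergence, and that a space of finite dimension leaves limited room for it. Put
$$d=l+\operatorname{rank}R+\operatorname{rank}S,\qquad p=\lfloor d/2\rfloor,\qquad a_p=\min_{\tau\ge1}\frac{2+\tau^p}{2+2\tau^{p-1}}\quad(p\ge1).\tag{1.6}$$
For the classical method, $d$ is the number of constraints, whatever the sizes of the two blocks. Under Assumption A of Sect. 2, and for $d\ge2$, no problem keeps $v_k$ above a multiple of $k^{-\alpha}$ with $\alpha<a_p$ (Theorem 3). For odd $d\ge9$, every $\alpha\in(a_p,1)$ occurs as the exact order of $v_k$ (Theorem 4). Some values are
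$$a_1=a_2=a_3=\tfrac34,\qquad a_4\approx0.743,\qquad a_{10}\approx0.665,\qquad a_{50}\approx0.550 .$$
Theorem 3 gives the faster rate at some index of each range $[N,N^\Lambda]$, and not at every index. A restriction of this kind is unavoidable, even for $d=2$ (Lemma 7).

The second question is how accurately (1.2) and (1.3) must be solved. The rule in [13] prescribes summable absolute errors. Rockafellar's relative rule [19] bounds the error by $\delta_k$ times the step, with $\sum\delta_k<\infty$. Han and He [12] weakened this to $\sum\delta_k^2<\infty$ for the proximal point algorithm; see [18] for the ADM. Constant tolerances are possible if the method is modified by a correction step [1,21], or under further hypotheses such as strong convexity [15]. For the unmodified method with $R,S\succ0$ and non-increasing $\{\delta_k\}$, we prove that $\delta_k=O(k^{-1/2})$ is necessary and sufficient for convergence of the iterates on all problems (Theorem 7).

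Both results come from Theorem 1. It attaches a frequency to each slow iteration, and its proof shows that oscillations of different frequencies occupy nearly orthogonal subspaces, even when they occur at very different times. This can be viewed as a quantitative relative of the theorem of Dafermos and Slemrod [4] that a contraction semigroup acts by isometries on its limit sets.

Section 2 reduces the ADM to a fixed point iteration in $\mathcal R^d$. Section 3 constructs the frequencies. The exact method is treated in Sect. 4 and the inexact one in Sect. 5. Section 6 lists what remains open.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_R^2=x^TRx$. Every statement about the ADM is made under the following hypotheses.

**Assumption A.** The maps $f$ and $g$ are continuous and monotone, problem (1.1) has a solution, and the sub-problems (1.2) and (1.3) are solvable for all data.

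The last condition is automatic when $R,S\succ0$, since the sub-problems are then strongly monotone.

**Definition.** A map $T:\mathcal R^d\to\mathcal R^d$ is *averaged*, with constant $\gamma\in(0,1]$, if
$$\|Tw-Tw'\|^2+\gamma\|(w-Tw)-(w'-Tw')\|^2\le\|w-w'\|^2,\qquad\forall w,w'.\tag{2.1}$$
It is *firmly nonexpansive* if (2.1) holds with $\gamma=1$.

By Minty's theorem [17], the firmly nonexpansive maps are exactly the resolvents $(I+M)^{-1}$ of maximal monotone operators $M$. The next lemma is a form of the known interpretation of the ADM as a proximal point algorithm [7,8]. Identify $\operatorname{range}R\times\operatorname{range}S\times\mathcal R^l$ with $\mathcal R^d$ and set
$$w^k=\big(R^{1/2}x^{k+1},\ S^{1/2}y^k,\ H^{-1/2}(\lambda^k-HAx^{k+1})\big).\tag{2.2}$$

**Lemma 1.** *There is a firmly nonexpansive map $T$ of $\mathcal R^d$, with a fixed point, such that the iterates (1.2)–(1.4) satisfy $w^{k+1}=Tw^k$ and $v_k=\|w^k-Tw^k\|$. If $R,S\succ0$, the fixed points correspond through (2.2) exactly to the solutions of (1.1).*

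*Proof.* Given $w=(R^{1/2}x,S^{1/2}y,H^{-1/2}\xi)$, find $y^\circ\in\mathcal Y$ and then $x^\circ\in\mathcal X$ such that, for all $y'\in\mathcal Y$ and $x'\in\mathcal X$,
$$(y'-y^\circ)^T\{g(y^\circ)-B^T\lambda^\circ+S(y^\circ-y)\}\ge0,\qquad\lambda^\circ=\xi-H(By^\circ-b),$$
$$(x'-x^\circ)^T\{f(x^\circ)-A^T\mu^\circ+R(x^\circ-x)\}\ge0,\qquad\mu^\circ=\lambda^\circ-H(Ax^\circ+By^\circ-b).$$
Put $\xi^\circ=\lambda^\circ-HAx^\circ$ and $Tw=(R^{1/2}x^\circ,S^{1/2}y^\circ,H^{-1/2}\xi^\circ)$. These are the steps (1.3), (1.4), (1.2) in that order. Since $\xi-\xi^\circ=H(Ax^\circ+By^\circ-b)$, the formula for $v_k$ follows.

Let $\delta$ denote the difference between two such computations. Monotonicity of $g$ and $f$ gives
$$(\delta y^\circ)^TS(\delta y-\delta y^\circ)+(B\delta y^\circ)^T\delta\lambda^\circ\ge0,\qquad(\delta x^\circ)^TR(\delta x-\delta x^\circ)+(A\delta x^\circ)^T\delta\mu^\circ\ge0.$$
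Moreover $(\delta\xi^\circ)^TH^{-1}(\delta\xi-\delta\xi^\circ)=(B\delta y^\circ)^T\delta\lambda^\circ+(A\delta x^\circ)^T\delta\mu^\circ$. Hence $(\delta Tw)^T(\delta w-\delta Tw)\ge0$. This shows that $T$ is well defined and firmly nonexpansive.

Every solution of (1.1) gives a fixed point. Conversely, if $Tw=w$, then $(x^\circ,y^\circ,\lambda^\circ)$ solves (1.1) and is mapped to $w$ by (2.2). When $R,S\succ0$, the map in (2.2) is a bijection. □

There is a converse, which will turn our examples into instances of the classical ADM. It uses the epigraph of Fitzpatrick's function [9].

**Lemma 2.** *Let $M$ be a maximal monotone operator on $\mathcal R^l$ with a zero. There is a problem (1.1) with $l$ constraints, $f$ affine and $g=0$ such that, for $H=I$ and $R=S=0$, Assumption A holds and $T(-w)=-(I+M)^{-1}w$.*

*Proof.* Write $x=(u,u',s)\in\mathcal R^l\times\mathcal R^l\times\mathcal R$ and take
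$$\mathcal X=\{x\mid s\ge q^Tu+t^Tu'-t^Tq\ \text{ whenever }q\in M(t)\},\qquad f(x)=\tfrac12(u',-u,1),$$
with $Ax=u$, $B=-I$, $b=0$ and $\mathcal Y=\mathcal R^l$. The linear part of $f$ is skew, so $f$ is monotone. If $q\in M(t)$, then $\bar x=(t,q,t^Tq)$ lies in $\mathcal X$ because $M$ is monotone, and
$$(x-\bar x)^T\{f(\bar x)-A^Tq\}=\tfrac12(s-q^Tu-t^Tu'+t^Tq)\ge0,\qquad\forall x\in\mathcal X.$$
Thus $\bar x$ solves (1.2) when $t+q=y^k+\lambda^k$, and such a pair $(t,q)$ exists by Minty's theorem. Taking $q=0$, $y=t$ and $\lambda=0$ gives a solution of (1.1). Finally, for $\xi=-w$ the steps in Lemma 1 give $\lambda^\circ=0$, $y^\circ=w$ and $\xi^\circ=-(I+M)^{-1}w$. □

From now on $T$ is any averaged map of $\mathcal R^d$ with a fixed point, which we move to the origin. We consider sequences
$$w^{k+1}=Tw^k+e^k,\qquad r^k=w^k-Tw^k,\qquad v_k=\|r^k\|,\qquad\|e^k\|\le\frac{\kappa\,v_k}{\sqrt{k+1}},\tag{2.3}$$
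where $\kappa\ge0$. If $w^0=0$ the sequence is constant, so we assume $w^0\ne0$. Put
$$\rho_k=\max_{i\le k}\|w^i\|,\qquad s_k=v_k/\rho_k .$$
The exact iteration is the case $\kappa=0$, in which $\rho_k=\|w^0\|$ for all $k$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\kappa$ and may change from line to line.

**Lemma 3.** *For integers $N\ge1$ and $N/2\le i\le j\le N$,*
$$v_j\le Cv_i,\qquad\sum_{k=i}^{N}\|r^{k+1}-r^k\|^2\le Cv_i^2,\qquad v_i\le\frac{C\rho_N}{\sqrt N},\qquad\|e^i\|\le\frac{C\rho_N}{N}.$$
*If $\kappa=0$, then $\{v_k\}$ is non-increasing and $\gamma\sum_k v_k^2\le\|w^0\|^2$.*

*Proof.* Applied to $w^{k+1}$ and $w^k$, inequality (2.1) reads
$$\|r^{k+1}-e^k\|^2+\gamma\|r^{k+1}-r^k\|^2\le\|r^k-e^k\|^2 .$$
Expanding and using Young's inequality, we get
$$v_{k+1}^2+\frac\gamma2\|r^{k+1}-r^k\|^2\le\Big(1+\frac{2\kappa^2}{\gamma(k+1)}\Big)v_k^2 .$$
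This gives the first two bounds.

Applied to $w^k$ and $0$, (2.1) reads $\|Tw^k\|^2+\gamma v_k^2\le\|w^k\|^2$. Consequently
$$\|w^{k+1}\|^2+\frac\gamma2v_k^2\le\Big(1+\frac{3\kappa^2}{\gamma(k+1)}\Big)\|w^k\|^2 .$$
Summing over $i/2\le k\le i$, where $v_i\le Cv_k$, gives $iv_i^2\le C\rho_i^2$. The third bound follows, and (2.3) gives the fourth. The claims for $\kappa=0$ are immediate from the two applications of (2.1). □

For an array indexed by $\mathbb Z$ or $\mathbb Z^2$, a hat denotes its Fourier series, as in $\hat h(\xi)=\sum_kh_ke^{-\mathrm ik\xi}$. We need a standard inequality of Carlson–Beurling type.

**Lemma 4.** *Let $\omega,\tilde\omega\in(0,1]$. Suppose that a function $\Phi$ on the two-dimensional torus is supported in a rectangle with sides $3\omega$ and $3\tilde\omega$, and that its weak derivatives satisfy $\omega^a\tilde\omega^b|\partial_\xi^a\partial_\eta^b\Phi|\le K$ for $a,b\in\{0,1\}$. Then its Fourier coefficients $\Phi_{kj}$ satisfy $\sum|\Phi_{kj}|\le CK$, with $C$ absolute. The same holds in one variable.*

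*Proof.* Let $W_{kj}=(1+\omega^2k^2)(1+\tilde\omega^2j^2)$. Parseval's identity gives $\sum W_{kj}|\Phi_{kj}|^2\le C\omega\tilde\omega K^2$, while $\sum W_{kj}^{-1}\le C/(\omega\tilde\omega)$. Apply the Cauchy–Schwarz inequality. The proof in one variable is identical. □

## 3. Slow iterations and their main properties

Call a pair $(N,\varepsilon)$ *slow* if
$$0<\varepsilon\le\tfrac12,\qquad N\ge C_0\varepsilon^{-4},\qquad s_N\ge\varepsilon/\sqrt N,\tag{3.1}$$
where $C_0=C_0(\gamma,\kappa)$ is a large constant fixed in Lemma 5. Given $\theta\in(0,\frac12]$, call two positive numbers *separated* if the larger is at least $(1+\theta)^4$ times the smaller. Recall that $p=\lfloor d/2\rfloor$.

**Theorem 1.** *Let (2.3) hold and fix $\theta\in(0,\frac12]$. To every slow pair $(N,\varepsilon)$ one can attach a frequency $\omega$ with*
$$c\,s_N\le\omega\le C\sqrt{\ln(1/\varepsilon)/N},\tag{3.2}$$
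*so that the following holds. Let $(N_i,\varepsilon_i)$, $0\le i\le p$, be slow pairs with $N_0\le\dots\le N_p$ whose frequencies $\omega_i$ are pairwise separated, and let $\ell=\max_i\ln(1/\varepsilon_i)$. Then there are indices $i\le j$ such that*
$$N_i\,s_{N_i}s_{N_j}\le Cd^2\theta^{-7}\ell^3\,\frac{\rho_{N_j}}{\rho_{N_i}}\,\omega_j .\tag{3.3}$$

Thus $p+1$ different frequencies cannot all carry large residuals. The proof needs two lemmas. The first extracts an oscillation from the iterates that precede a slow index. We write $\Delta u_k=u_k-u_{k+1}$.

**Lemma 5.** *Let $(N,\varepsilon)$ be slow and $\ell=\ln(1/\varepsilon)$. There are an integer interval $I=[a,a+2L]\subset[N/2,N]$ with $L\ge cN/\ell$, a number $\nu\ge cs_N$, and a number $\omega\le1/3$ satisfying (3.2), with the following property. Put*
$$\chi_k=\max\{0,\,1-|k-a-L|/L\},\qquad u_k=\chi_kw^k/\rho_N\qquad(k\in\mathbb Z),$$
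*with $u_k=0$ outside $I$. Let $\varphi$ be the piecewise linear tent function with support $[\omega,(1+\theta)^2\omega]$ and peak $1$ at $(1+\theta)\omega$. Then the sequence $\zeta_k\in\mathbb C^d$ defined by*
$$\hat\zeta(\xi)=\varphi(\xi)(1-e^{\mathrm i\xi})\hat u(\xi)/\nu,\qquad|\xi|\le\pi,\tag{3.4}$$
*satisfies*
$$\sup_k\|\zeta_k\|\le C/\theta,\qquad\sum_k\|\zeta_k\|^2\ge c\,\theta L/\ell .\tag{3.5}$$

*Proof.* Let $q=\lceil\ell\rceil$ and $L=\lfloor N/(4q)\rfloor$. Since $\ell\le1/\varepsilon$, (3.1) gives $L\ge cN/\ell$. By Lemma 3, $v_{N-2Lq}/v_N\le C/\varepsilon$. Hence one of the $q$ consecutive intervals of length $2L$ that end at $N$, say $I=[a,a+2L]$, satisfies
$$v_a\le(C/\varepsilon)^{1/q}v_{a+2L}\le Cv_{a+2L}.$$
Put $\nu=v_a/\rho_N$. Lemma 3 shows that $\nu\ge cs_N$ and that $c\nu\le v_k/\rho_N\le C\nu$ on $I$. Also $L\nu\ge c\varepsilon^2\sqrt N\ge c\sqrt{C_0}$. So $N$, $L$ and $L\nu$ are as large as we wish when $C_0$ is large.

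On $I$ we have $\Delta w^k=r^k-e^k$ and $\|e^k\|\le C\nu\rho_N/\sqrt N$. With Lemma 3 this gives
$$c\nu\rho_N\le\|\Delta w^k\|\le C\nu\rho_N\quad(k\in I),\qquad\sum_{k=a}^{a+2L-1}\|\Delta^2w^k\|^2\le C\nu^2\rho_N^2 .$$
Now use the identities
$$\rho_N\Delta u_k=\chi_k\Delta w^k+(\Delta\chi_k)w^{k+1},$$
$$\rho_N\Delta^2u_k=\chi_{k+1}\Delta^2w^k+\Delta\chi_k\,\Delta w^k+\Delta\chi_{k+1}\,\Delta w^{k+1}+(\Delta^2\chi_k)w^{k+1}.$$
Here $|\Delta\chi_k|\le1/L$, and $\Delta^2\chi$ has three nonzero terms, each at most $2/L$ in modulus. Since $L\nu$ is large, the sequence $h=\Delta u/\nu$ satisfies
$$\sup_k\|h_k\|\le C,\qquad\sum_k\|h_k\|^2\ge cL,\qquad\sum_k\|\Delta h_k\|^2\le C.$$
The middle bound comes from the indices with $\chi_k\ge\frac12$.

Consider the measure $\|\hat h(\xi)\|^2d\xi/(2\pi)$ on $[-\pi,\pi]$. It is even and has mass at least $cL$. Since $\hat h=(1-e^{\mathrm i\xi})\hat u/\nu$ and $\sum\|u_k\|^2\le2L$, its mass on $|\xi|\le c_1\nu$ is at most $2c_1^2L$. By the bound on $\Delta h$, its mass on $|\xi|\ge C_1/\sqrt L$ is at most $CL/C_1^2$. For a small $c_1$ and a large $C_1$, it therefore has mass at least $cL$ on $[c_1\nu,\,C_1/\sqrt L]$.

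The ratio of these endpoints is at most $C\sqrt\ell/\varepsilon$. So at most $C\ell/\theta$ of the tent functions built on the grid $\{(1+\theta)^i\}_{i\in\mathbb Z}$ meet this interval, and at each of its points one of them is at least $\frac12$. One of these functions $\varphi$ thus gives the second bound in (3.5). The left endpoint $\omega$ of its support satisfies (3.2), and $\omega\le1/3$ because $L$ is large. By Lemma 4, the Fourier coefficients of $\varphi$ have absolute sum at most $C/\theta$, which gives the first bound in (3.5). □

We fix one such choice for each slow pair. Its frequency is $\omega$, and we also attach to it the matrix
$$\Gamma=\sum_k\zeta_k\zeta_k^*\Big/\sum_k\|\zeta_k\|^2 .$$
Both $\Gamma$ and its complex conjugate $\overline\Gamma$ are Hermitian positive semi-definite with trace $1$.

**Lemma 6.** *Let $(N,\varepsilon)$ and $(\tilde N,\tilde\varepsilon)$ be slow pairs, possibly equal, with $N\le\tilde N$. Mark the objects of the second pair by a tilde, let $\ell=\max\{\ln(1/\varepsilon),\ln(1/\tilde\varepsilon)\}$, and put*
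$$E=\theta^{-7}\ell^3\,\frac{\rho_{\tilde N}}{\rho_N}\cdot\frac{\tilde\omega}{Ns_Ns_{\tilde N}} .$$
*Then $\operatorname{tr}(\overline\Gamma\tilde\Gamma)\le CE$. If $\omega$ and $\tilde\omega$ are separated, then also $\operatorname{tr}(\Gamma\tilde\Gamma)\le CE$.*

*Proof.* Write $\rho=\rho_N$ and $\tilde\rho=\rho_{\tilde N}\ge\rho$. We first bound the absolute sum of the array
$$G_{kj}=u_k^T\tilde u_j-u_{k+1}^T\tilde u_{j+1}.$$
It vanishes unless $a\le k<a+2L$ and $\tilde a\le j<\tilde a+2\tilde L$, and we work in these ranges.

Put $\sigma_k=\|w^k\|^2-\|Tw^k\|^2\ge0$. Expanding $\|Tw^k-Tw^j\|^2\le\|w^k-w^j\|^2$ gives
$$(w^k)^Tw^j-(Tw^k)^TTw^j\le\tfrac12(\sigma_k+\sigma_j).$$
Taking the errors and the increments of $\chi$ and $\tilde\chi$ into account, we obtain the one-sided bound
$$G_{kj}\le\frac{\sigma_k+\sigma_j}{2\rho\tilde\rho}+\frac{\|e^k\|}{\rho}+\frac{\|e^j\|}{\tilde\rho}+\frac1L+\frac1{\tilde L}.$$
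By Lemma 3, $\sum_k\|e^k\|\le C\rho$. By telescoping, $\sum_k\sigma_k\le\rho^2+2\rho\sum_k\|e^k\|\le C\rho^2$. The sums over $j$ obey the same bounds with $\tilde\rho$. The entries of $G$ add up to zero, so $\sum|G_{kj}|$ is twice the sum of the positive entries. Therefore
$$\sum_{k,j}|G_{kj}|\le C\frac{\tilde\rho}{\rho}(L+\tilde L)\le C\,\frac{\tilde\rho}{\rho}\cdot\frac{\ell\,L\tilde L}{N}.\tag{3.6}$$

Next, $\hat G(\xi,\eta)=(1-e^{\mathrm i(\xi+\eta)})\,\hat u(\xi)^T\hat{\tilde u}(\eta)$. By (3.4), and because $\tilde u$ is real, the arrays $\zeta_k^T\tilde\zeta_j$ and $\zeta_k^T\overline{\tilde\zeta_j}$ have Fourier series $\Phi_+\hat G/(\nu\tilde\nu)$ and $\Phi_-\hat G/(\nu\tilde\nu)$, where
$$\Phi_\pm(\xi,\eta)=\varphi(\xi)\,\tilde\varphi(\pm\eta)\,\frac{(1-e^{\mathrm i\xi})(1-e^{\mathrm i\eta})}{1-e^{\mathrm i(\xi+\eta)}} .$$
We use $\Phi_-$ only when the frequencies are separated. In both cases
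$$\theta\max\{\omega,\tilde\omega\}\le|\xi+\eta|\le2$$
on the support. For $\Phi_-$ the left inequality follows from $1-(1+\theta)^{-2}\ge\theta$.

Hence $|\Phi_\pm|\le C\theta^{-1}\min\{\omega,\tilde\omega\}$. By the product rule, each of the operations $\omega\partial_\xi$ and $\tilde\omega\partial_\eta$ costs at most a further factor $C/\theta$. So Lemma 4 applies with $K=C\theta^{-3}\tilde\omega$, and each of the two arrays has absolute sum at most
$$C\theta^{-3}\,\frac{\tilde\omega}{\nu\tilde\nu}\sum_{k,j}|G_{kj}|.\tag{3.7}$$
By (3.5) their entries are at most $C\theta^{-2}$ in modulus. The sum of the squared moduli is therefore at most $C\theta^{-2}$ times (3.7).

Finally, $\operatorname{tr}(\overline\Gamma\tilde\Gamma)$ and $\operatorname{tr}(\Gamma\tilde\Gamma)$ are these two sums of squares divided by
$$\sum_k\|\zeta_k\|^2\sum_j\|\tilde\zeta_j\|^2\ge c\,\theta^2L\tilde L/\ell^2 .$$
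The claim follows from (3.6), $\nu\ge cs_N$ and $\tilde\nu\ge cs_{\tilde N}$. □

*Proof of Theorem 1.* The list $\Gamma_0,\overline\Gamma_0,\dots,\Gamma_p,\overline\Gamma_p$ has $2p+2\ge d+1$ members. Let $X$ be the sum of $d+1$ of them, and let $\mu$ be the largest trace of a product of two different members. Each member has a square of trace at most $1$, so
$$(d+1)^2=(\operatorname{tr}X)^2\le d\operatorname{tr}X^2\le d(d+1)(1+d\mu).$$
Thus $\mu\ge d^{-2}$. Conjugating both factors does not change the trace of such a product. Hence $\mu$ equals $\operatorname{tr}(\overline\Gamma_i\Gamma_j)$ for some $i\le j$, or $\operatorname{tr}(\Gamma_i\Gamma_j)$ for some $i<j$. Lemma 6 now gives (3.3). □

As a first consequence, after an initial segment the slow iterations occur on at most $p$ time scales.

**Theorem 2.** *Let (2.3) hold, $0<\varepsilon\le\frac12$ and $K\ge1$. There is a constant $C_*=C_*(\gamma,\kappa)$ with the following property. Let $\mathcal N$ be a set of indices such that, for all $N,N'\in\mathcal N$,*
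$$N\ge C_*d^4K^2\varepsilon^{-6},\qquad s_N\ge\varepsilon/\sqrt N,\qquad\rho_{N'}\le K\rho_N.$$
*Then $\mathcal N$ is covered by at most $p$ intervals of the form $[t,\,C\varepsilon^{-2}\ln(1/\varepsilon)\,t]$. In particular,*
$$\sum_{N\in\mathcal N}\frac1N\le Cd\ln\frac1\varepsilon,\tag{3.8}$$
*where $C$ does not depend on $K$.*

*Proof.* Take $\theta=\frac12$ and $C_*\ge C_0$, so that $(N,\varepsilon)$ is slow for every $N\in\mathcal N$. Put $\ell=\ln(1/\varepsilon)$. If $p+1$ of the frequencies were pairwise separated, (3.2) and (3.3) would give
$$\varepsilon^2\sqrt{N_i}\le Cd^2K\ell^{7/2}\le Cd^2K/\varepsilon$$
for some $N_i\in\mathcal N$. This is false when $C_*$ is large.

The frequencies tend to zero as $N$ grows, so every nonempty subset of them has a largest element. Choose the largest frequency $\omega$, delete those in $(\omega/6,\omega]$, and repeat. Since $(3/2)^4<6$, the chosen frequencies are pairwise separated, so nothing is left after at most $p$ rounds. By (3.2), an index whose frequency lies in $(\omega/6,\omega]$ satisfies $c\varepsilon^2\omega^{-2}\le N\le C\ell\omega^{-2}$. □

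## 4. The exact method and its rates of convergence

In this section $w^{k+1}=Tw^k$, and $D$ is the distance from $w^0$ to a fixed point. By Lemma 1, Theorems 3 and 5 apply to the ADM with $\gamma=1$ and with $d$ and $v_k$ given by (1.6) and (1.5).

We first record some properties of $a_p$. Clearly $\frac12<a_p\le\frac34$, and
$$\beta<a_p\iff\tau^{p-1}(\beta-\tau/2)<1-\beta\quad\text{for all }\tau\ge1 .\tag{4.1}$$
For $p\le3$ we have $2\tau^p-3\tau^{p-1}+1\ge0$ on $\tau\ge1$, so $a_p=\frac34$. For $p\ge4$ the quotient in (1.6) has a negative derivative at $\tau=1$. Then $a_p<\frac34$, and a minimizer satisfies $\tau>1$. At this point $\tau^{p-1}(a_p-\tau/2)$ attains its maximum $1-a_p$, and differentiation gives
$$\tau=\frac{2(p-1)}{p}\,a_p<2,\qquad a_p\tau^{p-1}=p(1-a_p)>1 .\tag{4.2}$$
In particular $p/3<\tau^{p-1}<p$, so that $a_p=\frac12+(\ln p+O(1))/(2p)$.

**Theorem 3.** *Let $T$ be an averaged map of $\mathcal R^d$ with a fixed point, $d\ge2$, and let $\alpha<a_p$. There is $\Lambda=\Lambda(d,\alpha,\gamma)$ such that, for every $N\ge\Lambda$,*
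$$v_k\le D\,k^{-\alpha}\qquad\text{for some }k\in[N,N^\Lambda].$$

*Proof.* We may assume $D=1$ and $\alpha>\frac12$. Fix $\beta\in(\alpha,a_p)$ and put $c_0=(\beta-\alpha)/2$. By (4.1) and compactness there is $\eta>0$ with
$$\tau^{p-1}(\beta-\tau/2)\le2^{-\eta}(1-\beta),\qquad1\le\tau\le2 .\tag{4.3}$$
Choose an integer $\Lambda_0\ge2$ with $\eta\ln\Lambda_0>p\ln(1/c_0)$. Let $t_0=\lceil\log_2N\rceil$ and $t^*=\Lambda_0t_0$, and suppose that
$$v_{2^t}>2^{-\alpha t}\qquad\text{for all integers }t\in[t_0,t^*].$$
We derive a contradiction when $t_0$ exceeds a bound depending only on $d$, $\alpha$ and $\gamma$. This suffices, because $N\le2^t\le N^{2\Lambda_0}$ for these $t$. The $O$-terms below depend only on the same quantities.

Since $\frac12<\alpha<\frac34$, the pairs $(2^t,2^{-(\alpha-1/2)t})$ are slow when $t_0$ is large. Let $\omega(t)$ be their frequencies for $\theta=1/t^*$. By (3.2),
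$$-\alpha t-O(1)\le\log_2\omega(t)\le-t/2+O(\ln t_0).\tag{4.4}$$

Call $t$ a *jump* if $(1+\theta)^4\omega(t)\le\omega(t')$ for all $t_0\le t'<t$. List the jumps as $t_0<t_1<\dots<t_{J-1}$, and put $t_J=t^*+1$. At a time that is not a jump, the running minimum of $\omega$ falls by a factor of at most $(1+\theta)^4$. Since $(1+\theta)^{t^*}\le e$, we get $\omega(t_{j-1})\le e^4\omega(t_j-1)$. Hence
$$\log_2\omega(t_{j-1})\le-t_j/2+O(\ln t_0),\qquad1\le j\le J.\tag{4.5}$$
Together with the left side of (4.4), this gives $t_j/2\le(\beta-c_0)t_{j-1}$ for large $t_0$. Thus $\tau_j=t_j/t_{j-1}$ lies in $(1,2)$, and
$$b_j:=\frac{\beta t_{j-1}-t_j/2}{1-\beta}\ge c_0t_0 .$$
By (4.3), $b_j/t_j\le2^{-\eta}\tau_j^{-p}\le\tau_j^{-p-\eta}$.

Measure lengths by $dt/t$. The intervals $[b_j,t_j]$ lie in $[c_0t_0,t_J]$, and their total length is at least
$$(p+\eta)\ln\frac{t_J}{t_0}>p\ln\frac{t_J}{c_0t_0}.$$
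So some point $\bar t$ belongs to $p+1$ of them, say those with indices $j_0<\dots<j_p$. Consider the times
$$t_{j_0}-1<t_{j_1-1}<\dots<t_{j_p-1}.$$
They lie in $[t_0,t^*]$ and are at least $\bar t-1$. Each of them after the first is a jump, so their frequencies are pairwise separated. Theorem 1 provides two of these times, $t\le t'$, with
$$(1-\alpha)t-\alpha t'\le\log_2\omega(t')+O(\ln t_0).\tag{4.6}$$

If $t'=t_{j_0}-1$, then $t=t'$. In this case (4.4) and (4.6) give $(\frac32-2\alpha)t\le O(\ln t_0)$, which is false for large $t_0$.

Otherwise $t'=t_{j-1}$ for some $j\in\{j_1,\dots,j_p\}$. Then $t\ge b_j-1$, so $(1-\alpha)t\ge\beta t_{j-1}-t_j/2-1$. Now (4.5) and (4.6) give $(\beta-\alpha)t_{j-1}\le O(\ln t_0)$, which is again false for large $t_0$. □

The proof suggests how to build a slow example. The $j$-th frequency governs the residual during $[t_{j-1},t_j]$, but it occupies a plane during the longer period $[b_j,t_j]$. We use $p$ planes in turn. One further coordinate restores monotonicity when a plane is used again.

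**Theorem 4.** *Let $p\ge4$ and $a_p<\alpha<1$. There are a firmly nonexpansive map of $\mathcal R^{2p+1}$ with a fixed point, an orbit of this map, and constants $c,C>0$ such that*
$$c\,k^{-\alpha}\le v_k\le C\,k^{-\alpha},\qquad\forall k\ge1 .$$
*The same residuals are produced by the classical ADM on a problem (1.1) with $2p+1$ constraints, $f$ affine and $g=0$.*

*Proof.* In this proof constants depend on $p$ and $\alpha$. We construct a sequence $w^k\to0$ in $\mathcal R\times\mathbb C^p$, with steps of order $k^{-\alpha}$, such that the set
$$\{(w^k,\,w^{k-1}-w^k)\mid k\ge1\}\tag{4.7}$$
is monotone. It stays monotone when its limit $(0,0)$ is added. A maximal monotone extension $M$ then has a zero and satisfies $w^k=(I+M)^{-1}w^{k-1}$. The last assertion follows from Lemma 2.

*Step 1: the planar coordinates.* Take $\tau\in(1,2)$ from (4.2). Since $\alpha>a_p$, there is $\eta\in(0,1)$ with
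$$\tau^{p-1}(\alpha-\tau/2)\ge1-\alpha+\eta,\qquad\alpha\tau^{p-1}\ge1+\eta .\tag{4.8}$$
Let $N_i=2^{\lceil\tau^{i+i_0}\rceil}$ for $i\ge0$, where $i_0$ is so large that $N_{i+1}\ge16N_i$. For $0\le j\le p$, the ratio $N_{i+j}/N_i^{\tau^j}$ lies between two positive constants.

The complex coordinate number $a\in\{0,\dots,p-1\}$ is zero for $k\le N_a$. It then passes through the stages $[N_i,N_{i+p}]$ with $i\equiv a\pmod p$. Denote this coordinate by $\zeta_k$ and put $u_k=\zeta_{k-1}-\zeta_k$. For stage $i$ write
$$N=N_i,\quad N'=N_{i+p-1},\quad N''=N_{i+p},\quad\omega=(N'')^{-1/2},\quad\mu_k=\omega^{-1}\max\{k,N'\}^{-1-\alpha}.$$
Set $\zeta_k=0$ for $N''/2\le k\le N''$, and define backwards
$$\zeta_{k-1}=(1+\mathrm i\omega)\zeta_k+\mu_k\operatorname{sgn}\zeta_k,\qquad2N<k\le N''/2,\tag{4.9}$$
where $\operatorname{sgn}\zeta=\zeta/|\zeta|$ and $\operatorname{sgn}0=1$. On $[N,2N]$, interpolate linearly between $\zeta_N=0$ and $\zeta_{2N}$.

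From (4.9), $|\zeta_k|+\mu_k\le|\zeta_{k-1}|\le(1+\omega^2)^{1/2}(|\zeta_k|+\mu_k)$. Since $\omega^2N''=1$, it follows that
$$\sum_{k<j\le N''/2}\mu_j\le|\zeta_k|\le2\sum_{k<j\le N''/2}\mu_j,\qquad2N\le k\le N''/2 .$$
In the range of (4.9) we also have $\omega|\zeta_k|\le|u_k|\le\omega|\zeta_k|+\mu_k$, and $\omega N'\ge c$ because $\tau<2$. Consequently
$$|u_k|\le C\max\{k,N'\}^{-\alpha}\quad(2N<k\le N''),\qquad|u_k|\ge ck^{-\alpha}\quad(N'/4<k\le N''/4).\tag{4.10}$$
Throughout the stage $|\zeta_k|\le C(N'')^{1/2}(N')^{-\alpha}$, and on $(N,2N]$ we have $|u_k|=|\zeta_{2N}|/N$. By (4.8),
$$|\zeta_j|\le CN^{\alpha-1-\eta},\qquad|u_j|\le CN^{-1-\eta}\qquad(j>N).\tag{4.11}$$
These bounds hold first within the stage, and then for all $j>N$ because later stages obey smaller ones. In particular $\zeta_k\to0$, and $|u_k|\le Ck^{-\alpha}$ for all $k$.

*Step 2: the defect of monotonicity.* Write $\langle\zeta,\zeta'\rangle=\operatorname{Re}(\zeta\overline{\zeta'})$. For $1\le k<j$ put
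$$P_{kj}=\langle u_k-u_j,\ \zeta_k-\zeta_j\rangle,\qquad E_{kj}=k^{-1-\eta}\min\{1,(j-k)/k\}.$$
We claim that $P_{kj}\ge0$ if $k$ and $j$ lie in the same dyadic block $(2^{t-1},2^t]$, and that $P_{kj}\ge-CE_{kj}$ always.

Suppose first that $2N<k<j\le N''$ for one stage. Redefine $\mu_k=0$ for $k>N''/2$, so that $u_k=\mathrm i\omega\zeta_k+\mu_k\operatorname{sgn}\zeta_k$ on $(2N,N'']$. The term $\mathrm i\omega\zeta$ contributes nothing to $P_{kj}$. Hence
$$P_{kj}\ge(\mu_k-\mu_j)(|\zeta_k|-|\zeta_j|)\ge0,$$
because both sequences are non-increasing. On $(N,2N]$ and on $[1,N_a]$ the sequence $u_k$ is constant. Every dyadic block lies in a range of one of these three kinds, so the first claim holds.

For the second claim there are two cases.

- Let $k\le2N_a$, or let $N/2<k\le2N$ where $N$ begins a stage of this coordinate. The steps with index in $[k,N]$ vanish (with $N=N_a$ in the first alternative), so (4.11) gives $|u_{k'}|\le Ck^{-1-\eta}$ for all $k'\ge k$. Thus $|u_k-u_j|\le Ck^{-1-\eta}$ and $|\zeta_k-\zeta_j|\le C\min\{1,(j-k)/k\}$, as required.
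- Let $2N<k\le N''/2$. We have already treated $j\le N''$. If $j>N''$, then $E_{kj}=k^{-1-\eta}$. Using $\langle u_k,\zeta_k\rangle\ge0$ and (4.11) for the stage that begins at $N''$, we get
$$P_{kj}\ge-|u_k||\zeta_j|-C|u_j|\ge-Ck^{-\alpha}(N'')^{\alpha-1-\eta}-C(N'')^{-1-\eta}\ge-CE_{kj}.$$

*Step 3: the real coordinate.* For $K>0$ put $h_k=K2^{-t(1+\eta/2)}$ on the block $(2^{t-1},2^t]$, and let the real coordinate be $\sigma_k=\sum_{j>k}h_j$. Then $\sigma_{k-1}-\sigma_k=h_k$. The product $(h_k-h_j)(\sigma_k-\sigma_j)$ is zero when $k$ and $j$ lie in one block. If $k<j$ lie in different blocks, then $h_k-h_j\ge h_k/2$ and $\sigma_k-\sigma_j\ge\min\{j-k,k\}\,h_{2k}$. The product is then at least $cK^2E_{kj}$.

For large $K$ this outweighs the defects of all $p$ planes, so the set (4.7) is monotone. All steps are $O(k^{-\alpha})$. The ranges $(N'/4,N''/4]$ in (4.10) cover all large $k$, and $h_k>0$ takes care of the remaining indices. This gives the lower bound. □

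**Corollary 1.** *Let $\alpha_d$ be the infimum of all $\alpha$ for which some firmly nonexpansive map of $\mathcal R^d$ with a fixed point has an orbit with $\inf_{k\ge1}k^\alpha v_k>0$. Then $\alpha_d\ge a_{\lfloor d/2\rfloor}$ for $d\ge2$, and*
$$\alpha_{2p+1}=a_p\quad(p\ge4),\qquad a_p\le\alpha_{2p}\le a_{p-1}\quad(p\ge5),\qquad\alpha_d=\frac12+\frac{\ln d+O(1)}{d}.$$
*The same number $\alpha_d$ results if the infimum is taken over runs of the classical ADM on problems with $d$ constraints.*

*Proof.* Combine Theorems 3 and 4. An example in $\mathcal R^{2p-1}$ extends to $\mathcal R^{2p}$ by letting $T$ fix the new coordinate. The last sentence follows from Lemmas 1 and 2. □

Theorem 2 also strengthens the square summability of the residuals.

**Theorem 5.** *For every averaged map of $\mathcal R^d$ with a fixed point, and with $C=C(\gamma)$,*
$$\sum_{k\ge1}\frac{v_k}{\sqrt k}+\sum_{k\ge0}\|r^{k+1}-r^k\|\le CD\sqrt{d\ln(2d)} .$$

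*Proof.* Let $D=1$, and let $\mu(\varepsilon)$ be the sum of $1/k$ over all $k\ge1$ with $\sqrt k\,v_k\ge\varepsilon$. The first sum equals $\int_0^\infty\mu(\varepsilon)\,d\varepsilon$. Lemma 3 gives $\mu(\varepsilon)\le C\varepsilon^{-2}$. For $\varepsilon\le\frac12$, Theorem 2 with $K=1$ gives
$$\mu(\varepsilon)\le1+\ln(C_*d^4\varepsilon^{-6})+Cd\ln(1/\varepsilon)\le Cd\ln(1/\varepsilon).$$
Splitting the integral at $\frac14(d\ln(2d))^{-1/2}$ bounds the first sum.

By Lemma 3 and the Cauchy–Schwarz inequality,
$$\sum_{k=N}^{2N}\|r^{k+1}-r^k\|\le C\sqrt N\,v_N\le C\sum_{N/2<k\le N}\frac{v_k}{\sqrt k}.$$
Adding these bounds over $N=1,2,4,\dots$ and using $\|r^1-r^0\|\le2v_0\le C$ bounds the second sum. □

*Remark 1.* The bound for the first sum is sharp up to the logarithm. Let $T$ multiply the $j$-th coordinate of $\mathbb C^p$ by $(1+\mathrm i2^{-j})^{-1}$, and start from $(c_1,\dots,c_p)$ with $c_j\ge0$. For $4^{j-1}\le k<4^j$ we have $v_k\ge c_j2^{-j-1}$, so $\sum v_k/\sqrt k\ge\frac38\sum c_j$. The choice $c_j=p^{-1/2}$ gives $\frac38\sqrt p$ with $D=1$. With infinitely many coordinates and $c_j=1/j$, the series diverges.

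The next lemma shows that Theorem 3 cannot be extended to all large $k$. We shall use it again for the inexact method.

**Lemma 7.** *Let $\psi_k>0$ and $\liminf\sqrt k\,\psi_k=0$. There is a Lipschitz monotone map $M$ of $\mathcal R^2$ with $M(0)=0$ such that an orbit of $(I+M)^{-1}$ satisfies $v_k\ge\psi_k$ for infinitely many $k$.*

*Proof.* Identify $\mathcal R^2$ with $\mathbb C$. Put $h(t)=\min\{6,\max\{0,4t-2\}\}$, $\phi(t)=\min\{1,\max\{0,t-1\}\}$ and
$$F(w)=\big(h(|w|)/|w|+\mathrm i\phi(|w|)\big)w,\qquad F(0)=0 .$$
In the polar frame at radius $t\notin\{\frac12,1,2\}$, the symmetric part of the Jacobian has diagonal entries $h'(t)$ and $h(t)/t$, and off-diagonal entry $t\phi'(t)/2$. The last is nonzero only for $1<t<2$, where it is at most $1$ while $h'h/t\ge8$. So the Lipschitz map $F$ is monotone. The maps $F_\epsilon(w)=\epsilon F(w/\epsilon)$ are monotone, have the same Lipschitz constant, vanish near $0$, and satisfy $|F_\epsilon(w)-\mathrm iw|\le8\epsilon$.

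We take $w^0=1$ and build $M=\sum_j\omega_jF_{\epsilon_j}$ term by term. Let $M'$ be the current partial sum, initially $0$. It vanishes on a disc $|w|\le\varrho$ with $0<\varrho\le1$. Choose a large $N$ with $\psi_N<\omega\varrho/2$, where $\omega=(N+1)^{-1/2}$, and consider the orbit for the operator $w\mapsto M'(w)+\mathrm i\omega w$. At each step either $|w^k|>\varrho$ or $|w^k|=(1+\omega^2)^{-1/2}|w^{k-1}|$. Hence
$$|w^{N+1}|\ge\varrho(1+\omega^2)^{-(N+1)/2}\ge\varrho/2 .$$
Since $\operatorname{Im}(M'(w)/w)\ge0$, we obtain $v_N\ge\omega|w^{N+1}|>\psi_N$.

If two continuous monotone maps vanish at $0$ and differ by at most $\epsilon'$ on the unit disc, then their resolvents differ by at most $\epsilon'$ there. So the strict inequality $v_N>\psi_N$ survives all sufficiently small perturbations of this kind. It therefore holds for $M'+\omega F_\epsilon$ when $\epsilon$ is small, and we take this as the next partial sum.

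In later rounds $N$ can be taken arbitrarily large. We choose it so that $\sum\omega_j<\infty$ and each tail of the series is small enough to preserve the earlier inequalities. □

## 5. An inexact method and its convergence

Let $R,S\succ0$. We replace the absolute tolerances of [13] by relative ones.

**The relative approximation rule:**

*Step 1.* Find $x^{k+1}\in\mathcal X$ with
$$\|x^{k+1}-\tilde x^{k+1}\|\le\delta_k\|x^{k+1}-x^k\|,\tag{5.1}$$
where $\tilde x^{k+1}$ is the exact solution of (1.2).

*Step 2.* Find $y^{k+1}\in\mathcal Y$ with
$$\|y^{k+1}-\tilde y^{k+1}\|\le\delta_k\|y^{k+1}-y^k\|,\tag{5.2}$$
where $\tilde y^{k+1}$ is the exact solution of (1.3), formed with the accepted $x^{k+1}$.

*Step 3.* Update the multiplier by (1.4).

*Remark 2.* The left sides of (5.1) and (5.2) have computable upper bounds, given by [13, Lemma 1], so the rule can be enforced without knowing the exact solutions.

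When $\delta_k=\kappa/\sqrt k$, the inequalities in the proof of Lemma 3 allow the distance to a solution to grow like a power of $k$, with an exponent that is large for large $\kappa$. Theorem 2 rules this growth out.

**Theorem 6.** *Let $T$ be an averaged map of $\mathcal R^d$ with a fixed point, and let $\{w^k\}$ satisfy (2.3) for some $\kappa\ge0$. Then*
$$\sum_{k\ge1}\frac{v_k}{\sqrt k}<\infty,\qquad\sum_k\|e^k\|<\infty,\qquad v_k=o(k^{-1/2}),$$
*and $\{w^k\}$ converges to a fixed point.*

*Proof.* For $K\ge1$ put $b_N=(C_*d^4K^2/N)^{1/6}$. Choose $N_0\ge1$, depending on $K$, with $\sum_{N\ge N_0}b_N/N\le1$. Let
$$\mathcal J=\{N\ge N_0\mid\rho_N\le K\rho_{N_0}\}.$$
This is an interval of integers that begins at $N_0$. By Lemma 3, $\sqrt N\,s_N\le C$. Hence
$$\sqrt N\,s_N\le C\min\{\sqrt N\,s_N,\tfrac12\}\le C\Big(b_N+\int_0^{1/2}\mathbf 1\big[b_N\le\varepsilon\le\sqrt N\,s_N\big]\,d\varepsilon\Big).$$
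For each $\varepsilon$, Theorem 2 applies to the set of $N\in\mathcal J$ at which the indicator equals $1$. Dividing by $N$, summing, and using (3.8), we obtain
$$\sum_{N\in\mathcal J}\frac{s_N}{\sqrt N}\le C\Big(1+d\int_0^{1/2}\ln\frac1\varepsilon\,d\varepsilon\Big)\le C_2d,\tag{5.3}$$
where $C_2$ does not depend on $K$.

Now take $K=\exp(\kappa C_2d)$. Since
$$\rho_{N+1}\le\rho_N+\|e^N\|\le\rho_N\big(1+\kappa s_N/\sqrt N\big),$$
(5.3) shows that $N\in\mathcal J$ implies $N+1\in\mathcal J$. So $\mathcal J$ contains every $N\ge N_0$, and $\{\rho_N\}$ is bounded. Both series in the theorem then converge by (5.3). Lemma 3 gives
$$\sqrt N\,v_N\le C\sum_{N/2\le k\le N}\frac{v_k}{\sqrt k}\to0 .$$

The bounded sequence $\{w^k\}$ has a cluster point $\bar w$, which is a fixed point because $v_k\to0$. Finally, $\|w^{k+1}-\bar w\|\le\|w^k-\bar w\|+\|e^k\|$ and the errors are summable, so $w^k\to\bar w$. □

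**Theorem 7.** *Consider the method (5.1), (5.2), (1.4) with constant $H,R,S\succ0$ and tolerances $\delta_k\ge0$.*

*(a) If $\delta_k=O(k^{-1/2})$, then on every problem satisfying Assumption A the sequence $(x^k,y^k,\lambda^k)$ converges to a solution of (1.1).*

*(b) If $\{\delta_k\}$ is non-increasing and $\{\sqrt k\,\delta_k\}$ is unbounded, then there are a problem satisfying Assumption A, with $n=3$ and $f$ Lipschitz, and a run of the method on it with $\|x^k\|\to\infty$.*

*Proof.* (a) Here constants may depend on $A,B,H,R,S$. Define $w^k$ by (2.2), let $(x^\circ,y^\circ,\lambda^\circ)$ be computed from $w^k$ as in Lemma 1, and put $e^k=w^{k+1}-Tw^k$ and $v_k=\|w^k-Tw^k\|$. Then $y^\circ=\tilde y^{k+1}$ and $\lambda^{k+1}-\lambda^\circ=-HB(y^{k+1}-y^\circ)$.

The points $\tilde x^{k+2}$ and $x^\circ$ solve two strongly monotone VIs on $\mathcal X$ whose operators differ by the constant vector $2A^THB(y^{k+1}-y^\circ)$. So $\|\tilde x^{k+2}-x^\circ\|\le C\|y^{k+1}-y^\circ\|$. It follows that
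$$\|e^k\|\le C\big(\|y^{k+1}-\tilde y^{k+1}\|+\|x^{k+2}-\tilde x^{k+2}\|\big)\le C(\delta_k+\delta_{k+1})\|w^{k+1}-w^k\|.$$
Since $\|w^{k+1}-w^k\|\le v_k+\|e^k\|$, condition (2.3) holds for some $\kappa$ after finitely many iterations are discarded. The conclusion follows from Theorem 6 and Lemma 1, because (2.2) is a linear bijection.

(b) All $\delta_k$ are positive. Apply Lemma 7 with $\psi_k=k^{-1/2}(\sqrt k\,\delta_k)^{-1/2}$, and let $M$ and $\{w^k\}$ be the resulting map and orbit. Since $\sqrt k\,v_k\to0$, we have $\sqrt k\,\delta_k\to\infty$ along the indices where $v_k\ge\psi_k$. Both $\{v_k\}$ and $\{\delta_k\}$ are non-increasing, so at these indices
$$\sum_{i\le k}\delta_iv_i\ge k\delta_kv_k\ge(\sqrt k\,\delta_k)^{1/2}.$$
Hence $\sum\delta_iv_i=\infty$.

Take $\mathcal X=\mathcal R^2\times\mathcal R$, $f(w,t)=(M(w),0)$, $\mathcal Y=\mathcal R$, $g=0$, $A=0$, $B=1$, $b=0$, and identity matrices for $H,R,S$. Then
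$$x^k=\Big(w^k,\ \sum_{i<k}\delta_iv_i\Big),\qquad y^k=\lambda^k=0$$
satisfies (5.1), (5.2) and (1.4), and $\|x^k\|\to\infty$. □

*Remark 3.* Finite dimension is essential in Theorem 6. Add a coordinate fixed by $T$ to the infinite-dimensional example of Remark 1, and place errors of size $\kappa v_k/\sqrt{k+1}$ in that coordinate. The iterates are then unbounded for every $\kappa>0$.

## 6. Concluding remarks

For the ADM on a fixed finite-dimensional problem, square summability does not fully describe the residuals. A slow phase needs a plane in which to rotate, and later phases of comparable strength cannot use that plane again. This gives the exponent $a_p$ and the threshold $\delta_k=O(k^{-1/2})$. Three questions remain.

*The remaining dimensions.* Corollary 1 determines $\alpha_d$ for odd $d\ge9$. For even $d\ge10$ it confines $\alpha_d$ between two consecutive values of $a_p$, and for $2\le d\le8$ it gives only a lower bound. The construction in Theorem 4 needs the extra real coordinate and the inequality $a_p\tau^{p-1}>1$, which fails for $p\le3$.

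*Convex programs.* The positive results apply in particular to convex minimization. The examples are monotone VIs with a skew part, and we have not shown that a convex program with the same number of constraints attains the same exponents.

*Variable parameters.* We kept $H$, $R$ and $S$ constant. It would be useful to know whether Theorems 3 and 7 persist under the summable parameter changes allowed by Condition C of [13].
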